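\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}

\newcommand{\costmax}{C_{\max}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\SeqRejectron}{\mathsf{SeqRejectron}}
\newcommand{\Reweight}{\mathsf{Reweight}}
\newcommand{\LogLoss}{\mathsf{LogLoss}}
\newcommand{\epsA}{\epsilon_{\mathrm A}}
\newcommand{\epsB}{\epsilon_{\mathrm B}}

\title{Finding Validators in One Pass:\\ A Short Proof of the Selective Imitation Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
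An imitation learner deployed under new dynamics may reach states about which its demonstrations say nothing. Goel, Pei and Wang showed that a few \emph{validator policies} can tell it when to stop, with a sample complexity that has no explicit dependence on the horizon. We give a short proof of their theorem. We read the unlabeled trajectories once. For each trajectory we sample validators by weight and raise the weight of every policy that would have objected before all of them. Comparing the expert's weight with the total weight bounds the population risk directly. This needs no minimax theorem, no martingale or Bernstein inequality, and no uniform convergence on the test sample. For deterministic policies it gives the original bounds with the same number of validators, and lowers the unlabeled sample size from $\tilde O(\log|\Pi|/\epsilon^2)$ to $\tilde O(\log|\Pi|/\epsilon)$. One additional Chernoff bound covers the original algorithm exactly as stated. We also prove the guarantee for stochastic policies, with smaller constants, from a single two-sided Hellinger estimate.
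\end{abstract}

\section{Introduction}

A policy learned from demonstrations can be trusted only where those demonstrations constrain it. When the dynamics change after training, it may be carried elsewhere, and no amount of training data prevents this. \citet{gpw} therefore let the learner stop in the middle of an episode. Their learner sees $m$ labeled expert trajectories from a training environment $M$ and $n$ state-only expert trajectories from a test environment $N$. It should seldom stop in $M$ (\emph{completeness}), and it should have small regret in $N$ up to the time it stops (\emph{soundness}).

Their main theorem \citep[Theorem~3.1]{gpw} achieves both goals for every finite class $\Pi$ of deterministic policies that contains the expert. For $\eta,\xi,\delta>0$, put $Z=(\lceil\log_2(5/\delta)\rceil\lceil2/\eta\rceil+1)\log|\Pi|+\log(5/\delta)$. With probability at least $1-\delta$, their algorithm $\SeqRejectron$ has stopping rate and stopped regret
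\begin{equation}\label{eq:target}
\alpha_M\le\frac{2Z}{m},\qquad
\Regret_N\le\costmax\left(\eta+2\xi+\sqrt{\frac{2(\eta+2\xi)Z}{n}}+\frac{3Z}{n}\right).
\end{equation}
The proof first solves a game on the test sample and then shows that the solution generalizes. This suggests a question: \emph{can one argument do both jobs?}

\subsection{Our approach and results}

We keep their stopping rule, which runs a base policy until some validator disagrees with it. We find the validators by multiplicative weights, and spend \emph{one fresh trajectory on each update}. The validators of a round are then independent of the trajectory that tests them. Hence the expected number of times the expert gains weight is a sum of population risks. That number is small because the total weight grows slowly.

\paragraph{Deterministic policies (Section~\ref{sec:det}).}
Theorem~\ref{thm:det} proves \eqref{eq:target}, with smaller constants, both for this one-pass learner and for the original $\SeqRejectron$. The whole proof is Lemma~\ref{lem:reweight} and Appendix~\ref{app:det}. The table shows what has been removed.

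\begin{center}\small
\begin{tabular}{p{0.2\textwidth}p{0.39\textwidth}p{0.28\textwidth}}
\hline
Task & \citet{gpw} & One-pass proof\\
\hline
Find validators & minimax theorem, or a no-regret bound with Azuma--Hoeffding & one weight comparison, in expectation\\
Generalize in $N$ & empirical Bernstein, uniformly over validator sets & not needed\\
Generalize in $M$ & two uniform bounds, joined by splitting the stopping event & one union bound\\
Pass from expert to learner & a lemma on stopped $\sigma$-algebras, with measurability checks & the same idea, as a direct coupling\\
\hline
\end{tabular}
\end{center}

The original algorithm allows any subroutine that does well on the test sample, so for that algorithm we do keep a generalization step in $N$. It is one Chernoff bound and a union bound. The one-pass learner avoids this step and saves a factor $1/\epsilon$ in unlabeled data (Corollary~\ref{cor:rates}).

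\paragraph{Stochastic policies (Section~\ref{sec:stoch}).}
The weight argument does not depend on how a validator decides to object, so it also applies to cumulative Hellinger stopping times. Theorem~\ref{thm:stoch} recovers Theorem~4.1 of \citet{gpw}, again for both learners. One two-sided estimate replaces their H\"older bound for the mixture policy and both of their changes of measure.

\subsection{Related work}

Three lines of work are relevant. The first is learning with abstention under arbitrary shift, introduced as PQ learning by \citet{gkkm} and developed by \citet{kk}. The sequential model is due to \citet{gpw}, whose proof of \eqref{eq:target} is the only earlier one we know. From them we take validator sets, the exchangeability bound $1/(K+1)$, amplification by unions, and the idea of coupling prefixes. Their no-regret subroutine, run with Hedge \citep{fs}, is the closest predecessor of our procedure. It differs mainly in evaluating every round on the whole test sample.

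The second is sampling and reweighting. Drawing a small set by weight and promoting its violators is the method of \citet{clarkson}; see also the sampling lemma of \citet{gw}. Returning a random iterate is the usual online-to-batch conversion \citep{littlestone,ccg}, and our bound in $M$ is Occam's razor \citep{behw}. If trajectories are viewed as voters who prefer earlier objections, a valid validator distribution is essentially a \emph{stable lottery}. \citet{cjmw} proved that these exist and computed them by multiplicative weights. The exchangeability argument appears in that setting too \citep[see][]{clrvw}, and \citet{hpswy} construct approximately stable committees from sampled voters. Our contribution is to combine these familiar tools so that a separate analysis of the test sample becomes unnecessary.

The third is the Hellinger analysis of trajectories. Bounding a distance between stopped laws by accumulated one-step distances goes back to work on the Hellinger process \citep{kls}. \citet{fbm} used Hellinger bounds for maximum likelihood to obtain horizon-free imitation guarantees. The likelihood argument and the geometric mixture identity in Appendix~\ref{app:stoch} follow \citet{gpw}, and we prove both there.

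\section{Problem Formulation}

\paragraph{Markov decision processes.}
The environments $M$ and $N$ have the same countable state and action spaces, the same horizon $H$, and the same costs $c_h(s,a)\in[0,1]$. Their initial distributions and transition kernels are arbitrary. No trajectory costs more than $\costmax$ in total. A policy $\pi$ draws $a_h$ from $\pi_h(\cdot\mid s_h)$, and we write $a_h=\pi_h(s_h)$ if it is deterministic. Its trajectory law in environment $E$ is $\calP_E^\pi$.

\paragraph{Stopping times.}
A stopping time $\tau$ takes values in $\{1,\dots,H+1\}$. For $h\le H$, whether $\tau=h$ is determined by $(s_1,a_1,\dots,a_{h-1},s_h)$, and on that event this prefix is the \emph{stopped history}. The value $H+1$ means that the episode is completed, and the stopped history is then the whole trajectory. For a trajectory law $P$, we write $P_\tau$ for the law of the stopped history.

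\subsection{Problem statement}

A finite class $\Pi$ contains the unknown expert $\pi^\star$. We assume $|\Pi|\ge2$, since otherwise there is nothing to learn. The learner receives $m$ state--action trajectories from $(M,\pi^\star)$ and $n$ state trajectories from $(N,\pi^\star)$, all independent.

\begin{definition}[Stopping rate and stopped regret]
A \emph{selective policy} consists of a policy $\pi\in\Pi$ and a stopping time $\tau$. Its stopping rate is $\alpha_M(\pi,\tau)\coloneqq\Pr_{M,\pi}[\tau\le H]$, and its stopped regret is
\[
\Regret_N(\pi,\tau;c)\coloneqq
\E_{N,\pi}\sum_{h<\tau}c_h(s_h,a_h)-\E_{N,\pi^\star}\sum_{h<\tau}c_h(s_h,a_h).
\]
\end{definition}

\begin{problem}[\citealp{gpw}]
Use the two samples to find a selective policy for which both quantities are small.
\end{problem}

\section{Validation for Deterministic Policies}\label{sec:det}

In this section $\Pi$ is deterministic. The \emph{version space} $V$ consists of the policies in $\Pi$ that reproduce every training action, so $\pi^\star\in V$. Fix a base policy $\pi_0\in V$.

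\begin{definition}[Objection times and preemption]
On a state trajectory $T$, let $\tau_\pi(T)$ be the first $h$ with $\pi_h(s_h)\ne\pi_{0,h}(s_h)$, or $H+1$ if there is none. A validator set $\Phi$ stops at $\tau_\Phi\coloneqq\min_{\pi\in\Phi}\tau_\pi$. We identify the empty set with $\{\pi_0\}$, which never stops. A policy $\pi$ \emph{preempts} $\Phi$ on $T$ if $\tau_\pi(T)<\tau_\Phi(T)$. The \emph{risk} of $\Phi$ is
\[
r(\Phi)\coloneqq\Pr_{T\sim(N,\pi^\star)}[\pi^\star\text{ preempts }\Phi\text{ on }T].
\]
\end{definition}

Regret can arise only when the expert preempts the validators. We therefore look for a small set $\Phi\subseteq V$ of low risk.

\subsection{First attempt: Adding validators greedily}

In the spirit of \citet{gkkm}, one could keep adding any policy that preempts the current set on more than $\eta n$ test trajectories. For $H=1$ this ends within $1/\eta$ rounds. In general a trajectory can be preempted up to $H$ times, so the same count gives only $H/\eta$. We will instead redraw the validators in every round, and let the weights record which policies have been useful.

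\subsection{Choosing validators by reweighting}

\subsubsection{The weight comparison}

\begin{algorithm}[H]
\caption{$\Reweight(T_1,\dots,T_{\ell-1};K,u)$, for integers $\ell,K\ge1$ and $u>0$}
\begin{algorithmic}[1]
\State Give every $\pi\in V$ weight $1$.
\For{$t=1,\dots,\ell$}
\State Form $\Phi^t$ from $K$ independent draws from $V$, proportional to weight.
\State If $t<\ell$, multiply by $1+u$ the weight of each $\pi$ that preempts $\Phi^t$ on $T_t$.
\EndFor
\State \Return $\Phi^J$ for an independent uniform $J\in\{1,\dots,\ell\}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[No policy preempts often]\label{lem:reweight}
Let $T,T_1,\dots,T_{\ell-1}$ be i.i.d.\ from any law. Suppose that $a,\rho>0$ satisfy $a\ge(\log|V|)/\ell$ and $\rho\ge1/(K+1)$, and take $u=\sqrt{2a/\rho}$. Then for every $\pi\in V$,
\[
\Pr[\pi\text{ preempts }\Phi^J\text{ on }T]\le\bigl(\sqrt\rho+\sqrt{a/2}\bigr)^2,
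\]
where the probability is over all the trajectories and draws.
\end{lemma}

\begin{proof}
Perform the update in round $\ell$ as well, using one more independent trajectory $T_\ell$. This does not change the output. Let $Y_t$ be the fraction of the weight held, just before update $t$, by the policies that preempt $\Phi^t$ on $T_t$.

Given $T_t$ and the earlier rounds, the mean of $Y_t$ is the probability that the last of $K+1$ i.i.d.\ policies objects strictly before all the others. At most one of them can do so. By symmetry,
\begin{equation}\label{eq:sym}
\E[Y_t\mid T_t,\text{ earlier rounds}]\le\frac1{K+1}\le\rho.
\end{equation}

Update $t$ multiplies the total weight by $1+uY_t\le e^{uY_t}$. If $\pi$ preempts in $L$ rounds, its final weight is $(1+u)^L$. One weight is at most the total, so
\[
L\log(1+u)\le\log|V|+u\sum_{t=1}^\ell Y_t.
\]
Since $T_t$ is independent of $\Phi^t$, the probability in the lemma equals $\E L/\ell$. Taking expectations and using $\log(1+u)\ge2u/(2+u)$ gives
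\[
\frac{\E L}{\ell}\le\Bigl(\frac1u+\frac12\Bigr)(a+u\rho)=\bigl(\sqrt\rho+\sqrt{a/2}\bigr)^2.\qedhere
\]
\end{proof}

\subsubsection{Algorithm and guarantees}

Fix $\eta>0$, $\xi\ge0$ and $\delta\in(0,1)$. With $\beta=\delta/5$, set
\begin{equation}\label{eq:params}
k=\lceil\log_2(1/\beta)\rceil,\qquad K=\lceil2/\eta\rceil,\qquad
Z=(kK+1)\log|\Pi|+\log(1/\beta).
\end{equation}
Following \citet{gpw}, call a distribution $q$ on validator sets \emph{$\rho$-valid} if, for each $\pi\in V$, the fraction of test trajectories on which $\pi$ preempts $\Phi\sim q$ has mean at most $\rho$.

\begin{algorithm}[H]
\caption{Selective imitation with validators}\label{alg:main}
\begin{algorithmic}[1]
\State Form $V$ and take any $\pi_0\in V$ (in option A, without using the test data).
\State Obtain $\Phi_1,\dots,\Phi_k$ in one of two ways.
\Statex \textbf{A (one pass).} Take $k$ disjoint blocks of $\lfloor n/k\rfloor$ test trajectories. Run $\Reweight$ independently on each, with size $K$ and $u=2\sqrt{k\log|\Pi|/(\eta n)}$.
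\Statex \textbf{B (original).} Call any subroutine that returns a distribution $q$ on subsets of $V$ of size at most $K$, where $q$ is $(\eta/2+\xi)$-valid with probability at least $1-\beta$. Draw $k$ sets independently from $q$.
\State \Return $(\pi_0,\tau_\Phi)$, where $\Phi=\Phi_1\cup\dots\cup\Phi_k$.
\end{algorithmic}
\end{algorithm}

Option B is exactly $\SeqRejectron$ \citep[Algorithm~1]{gpw}. Write $\eta'=\eta+2\xi$ and
\begin{equation}\label{eq:eps}
\epsA=\left(\sqrt\eta+\sqrt{\frac{k\log|\Pi|}{n}}\right)^2,\qquad
\epsB=\eta'+\sqrt{\frac{2\eta'Z}{n}}+\frac{2Z}{n}.
\end{equation}

\begin{theorem}[Guarantee for deterministic classes]\label{thm:det}
Under either option, with probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} satisfies
\[
\alpha_M(\pi_0,\tau_\Phi)\le\frac Zm
\qquad\text{and}\qquad
\Regret_N(\pi_0,\tau_\Phi;c)\le\costmax\,\epsB.
\]
In particular, \eqref{eq:target} holds. Under option A, on the same event, the regret is also at most $\costmax\,\epsA$.
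\end{theorem}

The proof is in Appendix~\ref{app:det}. Since $\epsA\le4\eta$ once $n\ge k\log|\Pi|/\eta$, we obtain the following rates.

\begin{corollary}\label{cor:rates}
Let $\epsilon\in(0,1)$ and run option A with $\eta=\epsilon/4$. If
\[
m\ge\frac Z\epsilon=O\left(\frac{\log|\Pi|\log(5/\delta)}{\epsilon^2}\right)
\qquad\text{and}\qquad
n\ge\frac{4\lceil\log_2(5/\delta)\rceil\log|\Pi|}{\epsilon},
\]
then $\alpha_M\le\epsilon$ and $\Regret_N\le\costmax\,\epsilon$ with probability at least $1-\delta$.
\end{corollary}

\paragraph{Where the saving comes from.}
A union bound over validator sets pays $\log|\Pi|$ for each validator. This is why \eqref{eq:target} asks for $n$ of order $\log|\Pi|/\epsilon^2$. The weight comparison pays $\log|\Pi|$ once per block.

\subsection{Recovering a valid validator distribution}\label{sec:valid}

Lemma~\ref{lem:reweight} also supplies the subroutine that option B calls. Feed $\Reweight$ trajectories drawn with replacement from the test sample, with $a=(\log|\Pi|)/\ell$ and $\rho=1/(K+1)$. As $\ell$ grows, the bound in the lemma tends to $1/(K+1)<\eta/2$. So for large $\ell$ the law $q$ of the output is $(\eta/2)$-valid, with no slack and no failure probability. Each run produces one draw from $q$.\footnote{The implementation in \citet[Algorithm~2]{gpw} is also an admissible subroutine, by their argument. It runs a no-regret algorithm for $\ell$ rounds, with the preemption indicators and $Y_t$ averaged over the test sample. The average payoff of any policy is at most the average of the $Y_t$ plus the average regret. By \eqref{eq:sym} and Azuma--Hoeffding, the average of the $Y_t$ is at most $\eta/2+\sqrt{\log(1/\beta)/(2\ell)}$ with probability at least $1-\beta$. They choose $\ell$ so that the two error terms total at most $\xi$. Our proof does not use this implementation.}

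\section{Validation for Stochastic Policies}\label{sec:stoch}

Now let $\Pi$ be a finite class of stochastic policies. For probability mass functions $P$ and $Q$, write
\[
D^2(P,Q)\coloneqq1-\sum_x\sqrt{P(x)Q(x)}=\frac12\sum_x\bigl(\sqrt{P(x)}-\sqrt{Q(x)}\bigr)^2
\]
for the squared Hellinger distance. Fix $\gamma,\theta>0$. As in \citet{gpw}, Algorithm~\ref{alg:main} changes in three places.

First, $\pi_0$ minimizes the training loss $\LogLoss(\pi)=-\frac1m\sum_{i,h}\log\pi_h(a_{ih}\mid s_{ih})$ over $\Pi$, and
\[
V=\{\pi\in\Pi:\LogLoss(\pi)\le\LogLoss(\pi_0)+\gamma\}.
\]
Second, $\tau_\pi$ is the first $h$ for which
\[
\sum_{j\le h}D^2\bigl(\pi_j(\cdot\mid s_j),\pi_{0,j}(\cdot\mid s_j)\bigr)>\theta,
\]
or $H+1$ if there is none. The time $\tau_\Phi$, preemption, risk and validity are defined from $\tau_\pi$ as before. Third, we use $\beta=\delta/4$ and $\xi=0$ throughout, including in \eqref{eq:params} and \eqref{eq:eps}.

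Lemma~\ref{lem:reweight} and Section~\ref{sec:valid} hold unchanged. The next lemma takes the place of the coupling.

\begin{lemma}[Hellinger objection times]\label{lem:hell}
Let $P$ and $Q$ be the trajectory laws of $\pi$ and $\pi_0$ in the same environment. Then
\begin{enumerate}
\item[(i)] $Q(\tau_\pi\le H)\le(2/\theta+2)\,D^2(P,Q)$;
\item[(ii)] $D^2(P_\tau,Q_\tau)\le2\theta+\frac32P(\tau_\pi<\tau)$ for every stopping time $\tau$.
\end{enumerate}
\end{lemma}

\subsection{Algorithm and guarantees}

With these changes, option B is the stochastic $\SeqRejectron$ \citep[Algorithm~3]{gpw}.

\begin{theorem}[Guarantee for stochastic classes]\label{thm:stoch}
Suppose that $m\ge(\log|\Pi|+\log(8/\delta))/\gamma$ and $n\ge8Z/\eta$. Under either option, with probability at least $1-\delta$,
\[
\alpha_M(\pi_0,\tau_\Phi)\le kK\Bigl(\frac{12}{\theta}+12\Bigr)\gamma
\quad\text{and}\quad
D^2\bigl((\calP_N^{\pi_0})_{\tau_\Phi},(\calP_N^{\pi^\star})_{\tau_\Phi}\bigr)\le2\theta+3\eta.
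\]
Under option A, the condition on $n$ can be weakened to $n\ge6k\log|\Pi|/\eta$.
\end{theorem}

The corresponding bounds in \citet[Theorem~4.1]{gpw} are $kK(12/\theta+48)\gamma$ and $3(\theta+\eta)$. Lemma~\ref{lem:hell} and Theorem~\ref{thm:stoch} are proved in Appendix~\ref{app:stoch}.

\section{Conclusion}

When each update uses a fresh trajectory, one weight comparison both finds the validators and bounds their population risk. This shortens the proof of the selective imitation guarantee and reduces the unlabeled data it requires.

Our procedure stores a weight for every policy in the version space. We have not shown that its unlabeled rate can be reached with the optimization oracle of \citet{gpw}. Their lower bound and their results on misspecified classes are separate statements, which we do not treat.

\begin{thebibliography}{99}

\bibitem[Blumer et~al.(1987)]{behw}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
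Occam's razor. \emph{Information Processing Letters}, 24(6), 1987.

\bibitem[Cesa-Bianchi et~al.(2004)]{ccg}
N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile.
On the generalization ability of on-line learning algorithms. \emph{IEEE Transactions on Information Theory}, 50(9), 2004.

\bibitem[Charikar et~al.(2025)]{clrvw}
M.~Charikar, A.~Lassota, P.~Ramakrishnan, A.~Vetta, and K.~Wang.
Six candidates suffice to win a voter majority. In \emph{STOC}, 2025. arXiv:2411.03390.

\bibitem[Cheng et~al.(2020)]{cjmw}
Y.~Cheng, Z.~Jiang, K.~Munagala, and K.~Wang.
Group fairness in committee selection. \emph{ACM Transactions on Economics and Computation}, 8(4), 2020. arXiv:1905.04438.

\bibitem[Clarkson(1995)]{clarkson}
K.~L. Clarkson.
Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42(2), 1995.

\bibitem[Foster et~al.(2024)]{fbm}
D.~J. Foster, A.~Block, and D.~Misra.
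Is behavior cloning all you need? Understanding horizon in imitation learning. In \emph{NeurIPS}, 2024.

\bibitem[Freund and Schapire(1997)]{fs}
Y.~Freund and R.~E. Schapire.
A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55(1), 1997.

\bibitem[G\"artner and Welzl(2001)]{gw}
B.~G\"artner and E.~Welzl.
A simple sampling lemma: Analysis and applications in geometric optimization. \emph{Discrete \& Computational Geometry}, 25(4), 2001.

\bibitem[Goel et~al.(2026)]{gpw}
S.~Goel, J.~Pei, and J.~Wang.
Learning when to stop: Selective imitation learning under arbitrary dynamics shift. arXiv:2605.09183, 2026.

\bibitem[Goldwasser et~al.(2020)]{gkkm}
S.~Goldwasser, A.~T. Kalai, Y.~T. Kalai, and O.~Montasser.
Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. In \emph{NeurIPS}, 2020.

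\bibitem[Haghtalab et~al.(2026)]{hpswy}
N.~Haghtalab, A.~D. Procaccia, H.~Shao, S.~L. Wang, and K.~Yang.
Pluralistic leaderboards. arXiv:2606.02547, 2026.

\bibitem[Kabanov et~al.(1986)]{kls}
Yu.~M. Kabanov, R.~Sh. Liptser, and A.~N. Shiryaev.
On the variation distance for probability measures defined on a filtered space. \emph{Probability Theory and Related Fields}, 71, 1986.

\bibitem[Kalai and Kanade(2021)]{kk}
A.~T. Kalai and V.~Kanade.
Efficient learning with arbitrary covariate shift. In \emph{ALT}, 2021. arXiv:2102.07802.

\bibitem[Littlestone(1989)]{littlestone}
N.~Littlestone.
From on-line to batch learning. In \emph{COLT}, 1989.

\bibitem[Mitzenmacher and Upfal(2005)]{mu}
M.~Mitzenmacher and E.~Upfal.
\emph{Probability and Computing}. Cambridge University Press, 2005.

\end{thebibliography}

\appendix

\section{Proofs for Deterministic Policies}\label{app:det}

\subsection{Proof of Theorem~\ref{thm:det}}

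Steps 1--3 prove the theorem for option A. For option B, Step~$3'$ replaces Step~3.

\paragraph{Step 1 (Couple the learner to the expert).}
Run $\pi_0$ and $\pi^\star$ from the same initial state, with the same transitions for as long as their actions agree. Evaluate $\tau_{\pi^\star}$ and $\tau_\Phi$ on the expert's rollout. The two rollouts coincide until the action at step $\tau_{\pi^\star}$ is taken. So if $\tau_\Phi\le\tau_{\pi^\star}$, both stop at the same step and pay the same cost. Otherwise their stopped costs differ by at most $\costmax$. In $N$ this gives
\[
\Regret_N(\pi_0,\tau_\Phi;c)\le\costmax\,r(\Phi).
\]

\paragraph{Step 2 (Bound the stopping rate).}
For $\Psi\subseteq\Pi$, let $\mathrm{err}(\Psi)$ be the probability that some member of $\Psi$ disagrees with $\pi^\star$ somewhere on an expert rollout in $M$. If no member of $\Phi\cup\{\pi_0\}$ does so, the coupled rollouts are identical and no validator objects. Hence $\alpha_M(\pi_0,\tau_\Phi)\le\mathrm{err}(\Phi\cup\{\pi_0\})$.

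A fixed $\Psi$ with $\mathrm{err}(\Psi)>Z/m$ is contained in $V$ with probability $(1-\mathrm{err}(\Psi))^m\le e^{-Z}$. There are at most $|\Pi|^{kK+1}=\beta e^Z$ nonempty sets of size at most $kK+1$. The set $\Phi\cup\{\pi_0\}$ is one of them and is contained in $V$. Thus $\alpha_M\le Z/m$ except with probability $\beta$.

\paragraph{Step 3 (Bound the risk in option A).}
Condition on the training data and $\pi_0$. Apply Lemma~\ref{lem:reweight} to $\pi^\star\in V$, with $\ell=\lfloor n/k\rfloor+1>n/k$, $a=k\log|\Pi|/n$ and $\rho=\eta/2$. It gives $\E\,r(\Phi_i)\le\epsA/2$. By Markov's inequality, $r(\Phi_i)>\epsA$ with probability at most $1/2$. The $k$ runs are independent and $r(\Phi)\le\min_ir(\Phi_i)$. Thus $r(\Phi)\le\epsA$ except with probability $2^{-k}\le\beta$.

This implies $r(\Phi)\le\epsB$. Indeed, if $\eta\ge1$ then $\epsB\ge1$. If $\eta<1$ then $Z\ge2k\log|\Pi|$, and expanding the square gives $\epsA\le\eta+\sqrt{2\eta Z/n}+Z/(2n)\le\epsB$.

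\paragraph{Step $3'$ (Bound the risk in option B).}
We use the Chernoff bound \citep[Theorem~4.5]{mu}: if $\hat p$ is the mean of $n$ independent Bernoulli$(p)$ variables and $0<x<p$, then $\Pr[\hat p\le x]\le\exp(-n(p-x)^2/(2p))$.

Call a set of at most $K$ validators \emph{bad} if its risk exceeds $\epsB$. The function $(p-\eta')^2/p$ increases for $p>\eta'$, and \eqref{eq:eps} gives $(\epsB-\eta')^2\ge2\epsB Z/n$. So a fixed bad set has empirical risk at most $\eta'$ on the test sample with probability at most $e^{-Z}$. There are at most $|\Pi|^{K+1}\le\beta e^Z$ choices of a base policy and a set. Hence, except with probability $2\beta$, every bad set has empirical risk above $\eta'$ and $q$ is $(\eta'/2)$-valid. Since $\pi^\star\in V$, Markov's inequality then shows that $q$ gives the bad sets mass at most $1/2$. All $k$ draws are bad with probability at most $2^{-k}\le\beta$. Thus $r(\Phi)\le\epsB$ except with probability $3\beta$.

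\medskip
Under either option the total failure probability is at most $4\beta\le\delta$. \qed

\section{Proofs for Stochastic Policies}\label{app:stoch}

\subsection{Proof of Theorem~\ref{thm:stoch}}

\paragraph{Step 1 (Bound the stopping rate).}
Let $\Lambda_\pi=\exp\bigl(m(\LogLoss(\pi^\star)-\LogLoss(\pi))\bigr)$ be the likelihood ratio of the training sample, and let $D_\pi=D(\calP_M^\pi,\calP_M^{\pi^\star})$. Then
\[
\E\Lambda_\pi\le1
\qquad\text{and}\qquad
\E\sqrt{\Lambda_\pi}=(1-D_\pi^2)^m\le e^{-mD_\pi^2}.
\]
By Markov's inequality, except with probability $2|\Pi|e^{-m\gamma}\le\beta$, every $\pi\in\Pi$ satisfies
\[
\Lambda_\pi\le e^{m\gamma}
\qquad\text{and}\qquad
\sqrt{\Lambda_\pi}\le e^{m(\gamma-D_\pi^2)}.
\]
The first inequality, applied to $\pi_0$, shows that $\pi^\star\in V$. Every $\pi\in V$ has $\Lambda_\pi\ge e^{-m\gamma}\Lambda_{\pi_0}\ge e^{-m\gamma}$, so the second gives $D_\pi^2\le3\gamma/2$. By the triangle inequality, $D^2(\calP_M^\pi,\calP_M^{\pi_0})\le6\gamma$ for all $\pi\in V$. Summing Lemma~\ref{lem:hell}(i) over the at most $kK$ validators gives $\alpha_M\le kK(2/\theta+2)\cdot6\gamma$.

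\paragraph{Step 2 (Bound the stopped distance).}
Condition on a training sample for which $\pi^\star\in V$. Steps 3 and $3'$ of Appendix~\ref{app:det} do not depend on how $\tau_\pi$ is defined, so they apply here. Under option A, $n\ge6k\log|\Pi|/\eta$ gives $\epsA\le(1+1/\sqrt6)^2\eta\le2\eta$. This condition on $n$ follows from $n\ge8Z/\eta$. Under option B, $n\ge8Z/\eta$ gives $\epsB\le\eta+\eta/2+\eta/4\le2\eta$.

In both cases $r(\Phi)\le2\eta$ except with probability $3\beta$. Lemma~\ref{lem:hell}(ii), applied in $N$ with $\pi=\pi^\star$ and $\tau=\tau_\Phi$, then bounds the squared distance by $2\theta+3\eta$. The total failure probability is at most $4\beta=\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:hell}}

Put $d_h(s)=D^2(\pi_h(\cdot\mid s),\pi_{0,h}(\cdot\mid s))$. Define a policy $\bar\pi$ by
\[
\sqrt{\pi_h(a\mid s)\,\pi_{0,h}(a\mid s)}=(1-d_h(s))\,\bar\pi_h(a\mid s),
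\]
choosing it arbitrarily where $d_h(s)=1$. Let $R$ be its trajectory law.

Fix a stopping time $\nu$. On histories stopped at $\nu$, set $G=\sqrt{P_\nu Q_\nu}$ and $S=\sum_{h<\nu}d_h(s_h)$. The three laws have the same transition factors, so $G=R_\nu\prod_{h<\nu}(1-d_h(s_h))$. The product is at least $1-S$ and at most $e^{-S}\le1/(1+S)$. Hence $GS\le R_\nu-G\le R_\nu S$. Summing over stopped histories gives
\begin{equation}\label{eq:twosided}
\sum GS\;\le\;D^2(P_\nu,Q_\nu)\;\le\;\sum R_\nu S.
\end{equation}

\paragraph{Part (i).}
Take $\nu=H+1$, so that $\{\tau_\pi\le H\}=\{S>\theta\}$. Sum the inequality
\[
Q\le P+Q=2G+\bigl(\sqrt P-\sqrt Q\bigr)^2
\]
over this event. By the left half of \eqref{eq:twosided}, the term $2G$ contributes at most $2D^2(P,Q)/\theta$. The square contributes at most $2D^2(P,Q)$.

\paragraph{Part (ii).}
Take $\nu=\min(\tau,\tau_\pi)$. Then $S\le\theta$, so the right half of \eqref{eq:twosided} gives $D^2(P_\nu,Q_\nu)\le\theta$. A history stopped at $\nu$ determines whether $\tau=\nu$ or $\tau_\pi<\tau$. Those with $\tau=\nu$ are also histories stopped at $\tau$, with the same probabilities. Therefore
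\[
D^2(P_\tau,Q_\tau)\le1-\sum_{\tau=\nu}G=D^2(P_\nu,Q_\nu)+\sum_{\tau_\pi<\tau}G.
\]
Expanding $(2\sqrt{P_\nu}-\sqrt{Q_\nu})^2\ge0$ shows that $G\le\frac32P_\nu+\frac12(\sqrt{P_\nu}-\sqrt{Q_\nu})^2$. So the last sum is at most $\frac32P(\tau_\pi<\tau)+D^2(P_\nu,Q_\nu)$, and (ii) follows. \qed

\end{document}
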